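\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\let\leq\leqslant
\let\geq\geqslant
\let\emptyset\varnothing
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\Son}{\Sigma^{\textnormal{on}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\allowdisplaybreaks

\title{A harmonic law for mode detection from generic data of unknown switched linear systems}
\author{Claude}
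\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a discrete-time switched linear system with $n$ states, $m$ inputs and $p$ unknown modes. Each mode is described only by a noiseless trajectory that is $d$ samples too short to identify it, where $1\leq d\leq\min\{n,m\}$. We ask whether an online experiment can single out the active mode and leave its dynamics unidentified. For almost all data and $n\geq d(d+1)/2$, we prove that this can be done, for almost every consistent system and initial state, if and only if $p\leq\lfloor m/1\rfloor+\lfloor m/2\rfloor+\dots+\lfloor m/d\rfloor$. Partial sums of these terms give the length of the shortest detection experiment to within one step. The inputs, whose size is unconstrained, are found by solving linear equations, and the converse covers all causal strategies. For smaller $n$, we determine within a factor of two the largest $p$ for which the task is solvable on a set of data of positive measure. For $3d<m\leq n$, a variant of the design succeeds for every consistent system and initial state, with $m-3d$ in place of $m$.
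\end{abstract}

\section{Introduction}

The dynamics of a switched system are selected at each instant from a finite family of modes~\cite{Liberzon}. If the selection is hidden, a mode-dependent feedback can only be used after the active mode has been inferred from measurements. When the candidate models are given, the design of inputs that tell them apart is a classical topic in fault detection~\cite{CN}, and its statistical limits have been studied recently~\cite{CJI}. Less is known when the candidates are themselves described only by data.

The informativity framework~\cite{informativity} asks which tasks can be accomplished with data that do not determine a model. Its counterpart in experiment design asks how few samples a task requires. Shortest experiments are known for identification~\cite{vW,shortest}, and there are related results on stabilization~\cite{GE}, verification of system properties~\cite{KY} and identification with prior knowledge~\cite{SWC}. For switched systems,~\cite{RDT} learns a feedback from online data alone. The closest work to ours is that of Eising, Liu, Mart\'inez and Cort\'es~\cite{source}. There, a short trajectory of each mode is recorded in advance, and modes are discarded online when their recorded data contradict the new measurements. For controllable modes with pairwise incompatible data, detection takes at most $n+m$ steps, the length of a full identification experiment. The journal version~\cite{journal} treats noise and retains this bound in the noiseless case. Both papers observe that detection tends to need fewer samples than identification. Neither gives a lower bound, and we are not aware of one.

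In this paper, we ask when the active mode can be detected \emph{without} being identified, once its recorded data are taken into account. Suppose that each recorded trajectory has $n+m-d$ samples, with $1\leq d\leq\min\{n,m\}$. Our results concern almost all noiseless data and, unless stated otherwise, almost every consistent system and initial state. In this setting, the algorithm of~\cite{source} stops after exactly $d+1$ steps. The model of every candidate mode is already complete after $d$ of them, so that algorithm detects only after it has identified.

Inputs tailored to the recorded data do better. The relevant quantities are
\begin{equation}\label{eq:H}
  H_k:=\sum_{t=0}^{k-1}\Big\lfloor\frac{m}{d-t}\Big\rfloor,\qquad 1\leq k\leq d .
\end{equation}
We give a greedy design that detects the mode in $k$ steps, without identifying it, when $p\leq H_k$. Our main result is the converse. If $n\geq d(d+1)/2$, no causal strategy detects without identifying when $p>H_d$, and none detects in $k$ steps when $p>H_k+1$. The threshold is thus $m\ln d+O(m)$. The converse holds up to rounding for $n\geq 2d-1$. Some condition on $n$ is needed: for $n=d$, a static feedback handles $md$ modes for almost all data in an open set.

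Geometrically, the online measurements must span a subspace that meets $p$ given subspaces of codimension $d$. Without dynamics, this problem appears in finite geometry and in the theory of subspace designs. Fancsali and Sziklai~\cite[Lemma~18]{FS} construct such a subspace by an induction that yields a sum similar to~\eqref{eq:H}, and our greedy design is a causal version of their argument in dual form. Their sum is far from optimal over an algebraically closed field, where a $d$-dimensional subspace can meet any $d(n+m-d)$ subspaces of codimension $d$, see~\cite[Theorem~26]{FS} and~\cite[Theorem~6.2]{BCDZ}. We show that the greedy count becomes optimal, for $n$ large enough, when an unknown plant reveals the states one at a time.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:design} presents three input designs, and Section~\ref{sec:limits} proves the converse and states the main theorems. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusions} lists open questions.

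\section{Problem formulation}\label{sec:problem}

Consider\footnote{We write $|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set, $e_r$ for the $r$-th unit vector, $(x,u)$ for the column vector obtained by stacking $x$ and $u$, and $s_+:=\max\{s,0\}$. The terms ``null'' and ``almost all'' refer to Lebesgue measure.} the system
\begin{equation}\label{eq:sys}
  x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $\sigma(t)\in\calP:=\{1,\dots,p\}$, $p\geq2$. Neither the matrices nor $\sigma$ are known. We put $N:=n+m$ and $z:=(x,u)$, and identify a pair $(A,B)$ with $\Theta=[A\ \ B]\in\R^{n\times N}$.

The \emph{initialization data} consist of one noiseless trajectory with $T$ transitions for each mode $i$. Let $Z^i\in\R^{N\times T}$ collect its state-input pairs and $X^i_+\in\R^{n\times T}$ their successor states. The systems consistent with this trajectory form the set
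\[
  \Sigma_i:=\{\Theta:\Theta Z^i=X^i_+\}.
\]

\begin{assumption}[Data length and switching]\label{ass:main}
We have $T=N-d$ with $1\leq d\leq\min\{n,m\}$. The active mode does not change during the online experiment.
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Its second part is also assumed in~\cite{source}. Informativity for stabilization requires $T\geq n$, and identification requires $T\geq N$~\cite{informativity}. For $m\leq n$, the first part therefore covers all lengths at which data can suffice for the former but not for the latter.

``Almost all data'' refers to the recorded states and inputs. We always assume that the matrix $\bar Z^i$ formed by the first $T$ rows of $Z^i$ is invertible, which excludes a null set. With $\underline Z^i$ denoting the last $d$ rows, define
\[
  G_i:=\underline Z^i(\bar Z^i)^{-1},\qquad F_i:=X^i_+(\bar Z^i)^{-1},
\]
and $G:=(G_1,\dots,G_p)$. Set $\Theta_i^0:=[F_i\ \ 0]$ and $Y_i:=[-G_i\ \ I_d]$. Then $\ker Y_i=\im Z^i$ and
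\begin{equation}\label{eq:Sigma}
  \Sigma_i=\{\Theta_i^0+EY_i:E\in\R^{n\times d}\}.
\end{equation}
We also partition $Y_i=[C_i\ \ D_i]$, where $D_i\in\R^{d\times m}$. Note that $D_i$ has full row rank.

\begin{lemma}[Coordinates for generic data]\label{lem:coord}
A property of $(G_i,\Theta_i)_{i\in\calP}$ that holds almost everywhere in $(\R^{d\times T}\times\R^{n\times N})^p$ holds for almost all data and almost all $(\Theta_i)_{i\in\calP}\in\prod_i\Sigma_i$. Moreover, the data for which $G$ lies in a given nonempty open set form a nonempty open set.
\end{lemma}

\begin{proof}
The trajectory of mode $i$ is recovered from $F_i$, $G_i$, its initial state and its first $m-d$ input channels by the recursion $x(s+1)=F_i\bar z(s)$, $\underline z(s)=G_i\bar z(s)$. Conversely, this recursion produces data with the given $F_i$ and $G_i$ whenever the resulting $\bar Z^i$ is invertible, an open condition that does not involve $G_i$. The passage to these four quantities is thus a diffeomorphism between open sets, and every $G_i$ occurs. The map $(G_i,F_i,E)\mapsto(G_i,[F_i-EG_i\ \ E])$ is a diffeomorphism as well. Fubini's theorem completes the proof.
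\end{proof}

Almost every $d\times N$ matrix is uniquely of the form $Q[-G_i\ \ I_d]$ with $Q$ invertible. For properties that are invariant under row operations, we can therefore use ``almost all $G_i$'' and ``almost all $Y_i\in\R^{d\times N}$'' interchangeably.

\begin{remark}[Relation to the assumptions of~\cite{source}]
For $d<m$, almost all data are informative for stabilization and pairwise incompatible, as required in~\cite{source}. Indeed, $F_i$ is then a controllable pair with $m-d$ inputs, and any feedback for it extends through $G_i$ to a feedback with the same closed loop for all systems in $\Sigma_i$. Also, $\ker Y_i\cap\ker Y_j\neq\{0\}$ because $2d<N$, and generic $\Theta_i,\Theta_j$ differ on this subspace.
\end{remark}

The online experiment starts at time $0$. A \emph{strategy} consists of Borel maps $(x(0),\dots,x(t))\mapsto u(t)$ and a Borel stopping rule based on the states observed so far. Both may depend on the initialization data in any way. A strategy assigns inputs to every state sequence, whether or not a linear system generates it. The first $k$ steps define
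\begin{align*}
  Z_k&:=[z(0)\ \cdots\ z(k-1)],\\
  \Son_k&:=\{\Theta:\Theta Z_k=[x(1)\ \cdots\ x(k)]\}.
\end{align*}
Following~\cite{source}, mode $i$ is \emph{compatible} after $k$ steps if $\Sigma_i\cap\Son_k\neq\emptyset$. We say that an event holds \emph{almost surely} if, for each active mode $i$, it holds for almost all plants and initial states $(\Theta,x(0))\in\Sigma_i\times\R^n$.

\begin{definition}[Detection tasks]\label{def:tasks}
A strategy
\begin{enumerate}
\item \emph{detects the mode in $k$ steps} if, almost surely, only one mode is compatible after $k$ steps;
\item \emph{decides the mode in $k$ steps} if some Borel function of $x(0),\dots,x(k)$ almost surely equals the active mode;
\item \emph{detects without identifying} if, almost surely, it stops at a time $\tau$ at which only the active mode $i$ is compatible and $\Sigma_i\cap\Son_\tau$ has more than one element.
\end{enumerate}
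\end{definition}

Task (i) asks for data that are informative for mode detection in the sense of~\cite{source}. Task (ii) is weaker, since the data need not certify the answer. Randomization does not help with any of the tasks, because Fubini's theorem allows one to fix the random seed.

\begin{problem}[Detection versus identification]\label{problem}
For almost all initialization data, determine the number of steps needed to detect the mode, and the values of $p$ for which it can be detected without being identified.
\end{problem}

Our approach is to reduce Problem~\ref{problem} to counting. A mode can be discarded only after an input has made it commit to a prediction. We determine how many modes can be made to do so in $k$ steps.

\section{Detection input design}\label{sec:design}

We first formalize what it means to test a mode. We then present a greedy design, a variant with a worst-case guarantee, and a design based on static feedback.

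\subsection{Testing a mode}

\begin{definition}[Tested modes]
Mode $i$ is \emph{tested within $k$ steps} if $\rank Y_iZ_k<k$. It is \emph{first tested at time $t$} if $\rank Y_iZ_t=\rank Y_iZ_{t+1}=t$.
\end{definition}

\begin{lemma}[Tests and compatibility]\label{lem:tests}
For each mode $i$:
\begin{enumerate}
\item if $i$ is not tested within $k$ steps, it is compatible after $k$ steps;
\item if $\Sigma_i\cap\Son_k$ is nonempty, it is an affine space of dimension $n(d-\rank Y_iZ_k)$;
\item if $Y_i(z(t)-Z_ta)=0$ for some $a\in\R^t$ and $i$ is compatible after $t+1$ steps, then $x(t+1)$ equals the prediction
\begin{equation}\label{eq:pred}
  \hat x_i:=\Theta_i^0(z(t)-Z_ta)+[x(1)\ \cdots\ x(t)]a .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:Sigma}, the set $\Sigma_i\cap\Son_k$ is parametrized by the solutions $E$ of $EY_iZ_k=[x(1)\ \cdots\ x(k)]-\Theta_i^0Z_k$. This gives (i) and (ii). For (iii), apply any $\Theta\in\Sigma_i\cap\Son_{t+1}$ to $z(t)=(z(t)-Z_ta)+Z_ta$.
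\end{proof}

The next lemma is the usual conditioning argument for adaptive queries to a Gaussian matrix. It lets us pass between generic plants and generic state sequences.

\begin{lemma}[Distribution of the states]\label{lem:gauss}
Fix a strategy and matrices $\Theta^0\in\R^{n\times N}$, $Y\in\R^{r\times N}$. Let the plant be $\Theta^0+EY$, where $E$ and $x(0)$ have independent standard Gaussian entries. On the set of state sequences for which $\rank YZ_k=k$, the law of $(x(0),\dots,x(k))$ has a strictly positive density. If $Y=I_N$ and $k\leq n$, this set has probability one.
\end{lemma}

\begin{proof}
The vector $Yz(t)$ is a function of $x(0),\dots,x(t)$, and observing $x(t+1)$ amounts to observing $EYz(t)$. By induction, given $x(0),\dots,x(t)$, the matrix $E$ is known on $\im YZ_t$ and standard Gaussian on the orthogonal complement. Hence $x(t+1)$ is conditionally Gaussian with covariance $\delta_t^2I_n$, where $\delta_t$ is the distance from $Yz(t)$ to $\im YZ_t$. On the stated set, $\delta_t>0$ for all $t<k$, and the product of the conditional densities is the required density.

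Now let $Y=I_N$. If $t<n$ and $(x(0),\dots,x(t))$ has a density, these vectors are linearly independent with probability one. Then $\rank Z_{t+1}=t+1$, so $(x(0),\dots,x(t+1))$ has a density. The last claim follows by induction.
\end{proof}

\begin{lemma}[From tests to detection]\label{lem:suff}
Let the inputs of a strategy be Borel functions of $G$ and the observed states, and let $\mathcal N$ be a null set of tuples $(G,x(0),\dots,x(d))$. For almost all data, the following hold almost surely:
\begin{enumerate}
\item $(G,x(0),\dots,x(d))\notin\mathcal N$ and $\rank Z_d=d$;
\item whenever $\rank Z_k=k$, each inactive mode that is tested within $k$ steps is incompatible after $k$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Let mode $i$ be active. By Lemma~\ref{lem:coord}, we may take $G,\Theta_1,\dots,\Theta_p$ and $x(0)$ independent and standard Gaussian. Conditioning on $G$ and using Lemma~\ref{lem:gauss} with $Y=I_N$ gives (i).

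If $j\neq i$ is tested within $k$ steps and $\rank Z_k=k$, there is a nonzero $w\in\im Z_k\cap\ker Y_j$. It can be chosen as a Borel function of $(G,\Theta_i,x(0))$, and is then independent of $\Theta_j$. Compatibility of $j$ implies $\Theta_jw=\Theta_iw$, which has probability zero.
\end{proof}

\begin{corollary}[Inputs that ignore the data]\label{cor:blind}
Fix a strategy whose inputs do not depend on the initialization data. For almost all data, almost surely, $\Sigma_j\cap\Son_d$ is a singleton for every $j\in\calP$. If, in addition, $\rank Z_{d+1}=d+1$ almost surely, the strategy detects the mode in $d+1$ steps.
\end{corollary}

\begin{proof}
For a fixed sequence of linearly independent states, $Z_d$ is a fixed matrix of rank $d$, so all $Y_jZ_d$ are invertible for almost all $G$. The first claim follows from Lemmas~\ref{lem:suff}(i) and~\ref{lem:tests}. Since $Y_j$ has $d$ rows, every mode is tested within $d+1$ steps, and Lemma~\ref{lem:suff}(ii) gives the second claim.
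\end{proof}

The rank condition holds for $u(0)=\dots=u(d-1)=0$ and any $u(d)\neq0$, so $d+1$ steps suffice for every $p$. Corollary~\ref{cor:blind} also applies to~\cite[Algorithm~1]{source}, whose inputs raise the rank of the online data without using the initialization data.

\subsection{Greedy testing}

To test all modes in a set $S$ at time $t<d$, we solve
\begin{equation}\label{eq:test}
  D_iu(t)-Y_iZ_ta_i=-C_ix(t),\qquad i\in S,
\end{equation}
for $u(t)\in\R^m$ and $a_i\in\R^t$. Each mode contributes $d$ equations and $t$ unknowns. A test thus uses up $d-t$ of the $m$ input channels, and tests become cheaper as the experiment proceeds.

\begin{lemma}[Solvability of the test equations]\label{lem:rank}
Let $Z\in\R^{N\times t}$ have rank $t<d$. Let $L\subseteq\R^m$ be a subspace with $(\{0\}\times L)\cap\im Z=\{0\}$ and $\dim L\geq|S|(d-t)$. For almost all $(Y_i)_{i\in S}$, each $Y_iZ$ is injective and the map
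\[
  (u,(a_i)_{i\in S})\mapsto(D_iu-Y_iZa_i)_{i\in S}
\]
from $L\times(\R^t)^S$ to $(\R^d)^S$ is onto.
\end{lemma}

\begin{proof}
The conclusion fails on an algebraic set, so one example suffices. Choose independent subspaces $L_i\subseteq L$ of dimension $d-t$. Let $Y_i$ map $\im Z\oplus(\{0\}\times L_i)$ isomorphically onto $\R^d$ and vanish on $\{0\}\times L_j$ for $j\neq i$.
\end{proof}

\begin{algorithm}[htb]
\caption{Greedy mode detection, for $p\leq H_k+1$}\label{alg:greedy}
\begin{algorithmic}[1]
\State Split the first $\min\{p,H_k\}$ modes into $S_0,\dots,S_{k-1}$ with $|S_t|\leq\lfloor m/(d-t)\rfloor$
\For{$t=0,\dots,k-1$}
  \State Find the minimum-norm least-squares solution of~\eqref{eq:test} with $S=S_t$
  \State Apply $u(t)$ and measure $x(t+1)$
\EndFor
\State Return a compatible mode in $\bigcup_tS_t$, or mode $p$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for greedy testing]\label{thm:greedy}
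Let $1\leq k\leq d$. For almost all data, Algorithm~\ref{alg:greedy} decides the mode in $k$ steps if $p\leq H_k+1$. If $p\leq H_k$, it detects the mode in $k$ steps without identifying it.
\end{theorem}

\begin{proof}
Fix linearly independent states $x(0),\dots,x(k-1)$. Then $Z_t$ has rank $t$ and its image meets $\{0\}\times\R^m$ trivially. Moreover, $Z_t$ depends on $G$ only through the groups $S_0,\dots,S_{t-1}$. By Lemma~\ref{lem:rank} with $L=\R^m$, the system~\eqref{eq:test} has full row rank at each step for almost all $G$.

By Lemma~\ref{lem:suff}, almost surely all modes in $\bigcup_tS_t$ are tested and the inactive ones among them are incompatible. The active mode is always compatible, so the returned mode is correct. If $p\leq H_k$, all modes are tested. Then the active mode $i$ is the only compatible one, and $\dim(\Sigma_i\cap\Son_k)\geq n$ by Lemma~\ref{lem:tests}(ii).
\end{proof}

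\subsection{Detection for every consistent system}

Theorem~\ref{thm:greedy} excludes a null set of plants and initial states, and gives no bound on the inputs. Both restrictions can be removed by holding $3d$ input channels in reserve.

\begin{theorem}[Worst-case guarantee]\label{thm:worst}
Let $3d<m\leq n$, $1\leq k\leq d$ and
\[
  p\leq\sum_{t=0}^{k-1}\Big\lfloor\frac{m-3d}{d-t}\Big\rfloor .
\]
For almost all data, there are a constant $c$ and a strategy with the following properties. For every $i\in\calP$, every plant in $\Sigma_i$ and every initial state, only mode $i$ is compatible after $k$ steps, and $\Sigma_i\cap\Son_k$ is not a singleton. Moreover, $|u(t)|\leq c|x(t)|$ whenever $x(t)\neq0$.
\end{theorem}

\begin{proof}
Partition $\calP$ into $S_0,\dots,S_{k-1}$ with $|S_t|(d-t)\leq m-3d$. We maintain the invariant that at most one mode in $S_0\cup\dots\cup S_{t-1}$ is compatible after $t$ steps. If there is one, we call it $\ell_t$. At time $t$ we solve~\eqref{eq:test} for $S=S_t$ together with
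\begin{equation}\label{eq:survivor}
  D_{\ell_t}u(t)=-C_{\ell_t}x(t),
\end{equation}
and we put $a_{\ell_t}:=0$. If there is no such mode, all references to $\ell_t$ are dropped. Let $M_t(Z_t)$ be the coefficient matrix of the combined system. Its kernel has dimension at least
\begin{equation}\label{eq:kernel}
  m-d-|S_t|(d-t)\geq2d .
\end{equation}
If the matrices $Y_iZ_t$, $i\in S_t$, are injective, a kernel vector is determined by its $u$-component.

\emph{Step 1: nominal inputs.} For each of the finitely many histories $(\ell_1,\dots,\ell_t)$, we construct linearly independent $v_0,\dots,v_t\in\R^m$. Each $v_s$ depends only on the history up to time $s$ and, in a Borel way, on the $G_i$ with $i\in S_0\cup\dots\cup S_s$. Suppose that $v_0,\dots,v_{t-1}$ are given, and let $Z_t^*$ have columns $(0,v_s)$, $s<t$. The space $\ker D_{\ell_t}$ contains a subspace $L$ of dimension $m-d-t$ that meets the span of the $v_s$ trivially. Since $D_{\ell_t}$ is onto, Lemma~\ref{lem:rank} shows that, for almost all $G$, the matrix $M_t(Z_t^*)$ is onto and $Y_iZ_t^*$ is injective for $i\in S_t$. By~\eqref{eq:kernel}, we can select $w_t\in\ker M_t(Z_t^*)$ whose $u$-component $v_t$ is independent of $v_0,\dots,v_{t-1}$.

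\emph{Step 2: solvability along every state sequence.} Let $\varepsilon>0$. Put $\rho(t):=|x(t)|$ if $x(t)\neq0$ and $\rho(t):=1$ otherwise, and let $\tilde z(t):=\varepsilon z(t)/\rho(t)$. Up to a rescaling of the entries of the $a_i$, equations~\eqref{eq:test} and~\eqref{eq:survivor} have the same form in the scaled variables. The scaled state has norm at most $\varepsilon$.

Assume inductively that $\tilde Z_t=Z_t^*+O(\varepsilon)$, where all constants depend only on the data. For small $\varepsilon$, the matrices $Y_i\tilde Z_t$, $i\in S_t$, are injective and $M_t(\tilde Z_t)$ has a uniformly bounded right inverse. The vector $w_t$ solves the scaled system up to an error $O(\varepsilon)$, so there is an exact solution within $O(\varepsilon)$ of $w_t$. Any solution within distance $\varepsilon$ of this one gives $\tilde z(t)=(0,v_t)+O(\varepsilon)$ and continues the induction. We fix $\varepsilon$ small enough for all steps and histories. The scaled inputs are bounded, which yields $c$.

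\emph{Step 3: separating the predictions.} Let $i,j$ be distinct modes in $S_t\cup\{\ell_t\}$. By~\eqref{eq:kernel} and $t<d$, the kernel of $M_t(Z_t)$ contains a nonzero vector with $a_i=a_j=0$. Its $u$-component $v$ is nonzero and satisfies $D_iv=D_jv=0$. Adding this vector to a solution changes the difference $\hat x_i-\hat x_j$ of the predictions~\eqref{eq:pred} by
\[
  (\Theta_i^0-\Theta_j^0)(0,v)=(B-B')v ,
\]
where $[A\ \ B]\in\Sigma_i$ and $[A'\ \ B']\in\Sigma_j$ are arbitrary. Since $m\leq n$, Lemma~\ref{lem:coord} shows that, for almost all data, they can be chosen with $B-B'$ injective. Hence $\hat x_i=\hat x_j$ holds at most on a proper affine subspace of the solution set.

Among the solutions permitted in Step~2, we can therefore choose one for which all these predictions are distinct. By Lemma~\ref{lem:tests}(iii), at most one mode in $S_t\cup\{\ell_t\}$ remains compatible, which preserves the invariant. After $k$ steps, only the active mode is left. It has been tested, so Lemma~\ref{lem:tests}(ii) shows that it is not identified.
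\end{proof}

\subsection{Testing by static feedback}

When $n$ is close to $d$, it can pay to prepare all tests at once. Under $u=Kx$, mode $i$ is tested within $d$ steps if $C_i+D_iK$ does not have full row rank. Conditions of this kind are familiar from pole placement by output feedback~\cite{BB,EG}.

\begin{theorem}[Guarantee for static feedback]\label{thm:static}
Let $p\leq mn/(n-d+1)$. For almost all data in a nonempty open set, some feedback $u=Kx$ detects the mode in $d$ steps without identifying it.
\end{theorem}

\begin{proof}
Let $\nu:=n-d+1$, and let $J_i\subseteq\{1,\dots,n\}$ consist of $(i-1)\nu+1,\dots,i\nu$ reduced modulo $n$. Since $p\nu\leq mn$, each index belongs to at most $m$ of these sets. Put $b_i:=(1,i,\dots,i^{m-1})$, so that any $m$ or fewer of the $b_i$ are linearly independent.

Define $Y_i^*=[C_i^*\ \ D_i^*]$ as follows. The rows of $C_i^*$ are the $d-1$ vectors $e_r^\top$ with $r\notin J_i$, followed by a zero row. The rows of $D_i^*$ are $e_{m-d+1}^\top,\dots,e_{m-1}^\top$, followed by $b_i^\top$. The last $d$ columns of $D_i^*$ form an invertible matrix $Q_i$, so $Y_i^*=Q_i[-G_i^*\ \ I_d]$ for some $G_i^*$.

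Near $(G,K)=(G^*,0)$, the block of $Q_i(C_i+D_iK)$ in the first $d-1$ rows and the columns outside $J_i$ is invertible. The whole matrix has rank $d-1$ exactly when the Schur complement of this block vanishes. It vanishes at $(G^*,0)$, where its derivative with respect to $K$ is
\[
  \dot K\mapsto(b_i^\top\dot Ke_r)_{r\in J_i}.
\]
Each column of $\dot K$ is paired with at most $m$ of the $b_i$, so these derivatives are jointly onto. By the implicit function theorem, there is a smooth map $G\mapsto K(G)$ near $G^*$ with $\rank(C_i+D_iK(G))=d-1$ for all $i$. Under this feedback,
\[
  Y_iZ_d=(C_i+D_iK(G))[x(0)\ \cdots\ x(d-1)]
\]
is singular for all $i$. The claim follows from Lemmas~\ref{lem:coord}, \ref{lem:suff} and~\ref{lem:tests}(ii).
\end{proof}

\section{Limits of causal mode detection}\label{sec:limits}

We now bound what any strategy can achieve. The first step reverses Lemma~\ref{lem:suff}.

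\begin{lemma}[From detection to tests]\label{lem:nec}
Fix the data and $1\leq k\leq d$. Suppose that every strategy tests at most $P$ modes within $k$ steps along almost every state sequence. Then the mode can be decided in $k$ steps only if $p\leq P+1$. If $k=d$, it can be detected without being identified only if $p\leq P$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gauss} with $\Theta^0=\Theta_i^0$ and $Y=Y_i$ has the following consequence. If mode $i$ is not tested within $k$ steps along a set of state sequences of positive measure, then the pairs $(\Theta,x(0))\in\Sigma_i\times\R^n$ that generate a sequence in this set have positive measure.

Suppose that $p>P+1$. Along almost every sequence, two modes are untested, so some untested mode differs from the decision. For some $i$, the sequences along which $i$ is untested and is not the decision therefore have positive measure. The decision is then wrong on a subset of $\Sigma_i\times\R^n$ of positive measure.

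Next, take a strategy that detects without identifying, and redefine its inputs after stopping. If it stops at $\tau<d$ and some mode is still untested, choose $u(\tau)$ with $Y_jz(\tau)=0$ for the first such mode $j$. This is possible because $D_j$ is onto. If $p>P$, some mode $i$ remains untested within $d$ steps along a set of sequences of positive measure. This then happens for some plant in $\Sigma_i$ and some initial state for which the strategy succeeds. If $\tau\geq d$, the plant is identified, since $Y_iZ_d$ is invertible. If $\tau<d$, all other modes are incompatible, and hence tested, within $\tau$ steps, so the redefined input tests $i$. Both cases are contradictions.
\end{proof}

Let $q_t$ be the number of modes first tested at time $t$, and call $g_t:=q_t(d-t)$ the \emph{load} at time $t$. Algorithm~\ref{alg:greedy} schedules a load of at most $m$ per step. A higher load is possible if earlier inputs have been chosen to make the equations~\eqref{eq:test} dependent. The next result is the key estimate. It says that each unit of overload at time $t$ costs $n-t$ unused input channels, because the dependence must be arranged before $x(t)$ is known.

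\begin{theorem}[Cost of overload]\label{thm:load}
For almost all data, the following holds for every strategy and every $1\leq k\leq d$. Along almost every state sequence,
\begin{equation}\label{eq:load}
  \sum_{t=0}^{k-1}(n-t)(g_t-m)_+\leq\sum_{t=0}^{k-1}(m-g_t)_+ .
\end{equation}
\end{theorem}

\begin{proof}
Fix disjoint sets $S_0,\dots,S_{k-1}\subseteq\calP$ whose loads $g_t=|S_t|(d-t)$ violate~\eqref{eq:load}. There are finitely many such choices. It suffices to show that, for almost all $G$ and every strategy, the sequences along which each $i\in S_t$ is first tested at time $t$, for all $t<k$, form a null set. Define the spaces of row vectors
\[
  R_t:=\sum_{i\in S_t}\{\eta Y_i:\eta\in\R^{1\times d},\ \eta Y_iZ_t=0\}.
\]
If all modes in $S_t$ are first tested at time $t$, then $R_t$ annihilates $z(t)$.

\emph{Step 1: causality.} For given data and a given strategy, $R_t$ is a function of $x(0),\dots,x(t-1)$. If $\dim R_t>m$, it contains a nonzero row of the form $[\gamma\ \ 0]$ with $\gamma\in\R^{1\times n}$. Whatever the input $u(t)$, testing $S_t$ then requires $\gamma x(t)=0$. By Fubini's theorem, this happens only along a null set of sequences. We may thus assume that $\dim R_t\leq m$ for all $t<k$.

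\emph{Step 2: a dimension count.} We now drop the strategy and treat $Y=(Y_i)_{i\in\calP}\in(\R^{d\times N})^p$, $X\in\R^{n\times k}$ and $U\in\R^{m\times k}$ as free variables, with $Z_k$ obtained by stacking $X$ on $U$. Let $\mathcal A$ be the semialgebraic set of $(Y,X,U)$ such that $\rank X=k$ and, for all $t<k$, each $i\in S_t$ is first tested at time $t$ and $\dim R_t\leq m$.

Consider the fiber of $\mathcal A$ over a given $(X,U)$. After a change of basis in $\R^N$, we may assume $z(s)=e_{s+1}$ for $s<k$. For $i\in S_t$, the first $t$ columns of $Y_i$ contain an invertible $t\times t$ block. Fix one of the finitely many choices of these blocks. Replacing the complementary block of $Y_i$ by the Schur complement $W_i\in\R^{(d-t)\times(N-t)}$ is a semialgebraic change of coordinates. In these coordinates, $R_t$ is spanned by the rows of the matrices $[0\ \ W_i]$, $i\in S_t$, and mode $i$ is first tested at time $t$ exactly when the first column of $W_i$ is zero.

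Stack the $W_i$, $i\in S_t$, into a matrix with $g_t$ rows. Its first column must vanish, and its other $N-t-1\geq m$ columns must form a matrix of rank at most $m$. Recall that the $\alpha\times\beta$ matrices of rank at most $m$ have codimension $(\alpha-m)_+(\beta-m)_+$. The conditions at time $t$ therefore have codimension
\begin{align*}
  c_t&=g_t+(n-t-1)(g_t-m)_+\\
     &=m+(n-t)(g_t-m)_+-(m-g_t)_+ .
\end{align*}
Different times involve different modes, so the fiber has codimension at least $\sum_tc_t$. This exceeds $mk$, because~\eqref{eq:load} is violated.

The dimension of a semialgebraic set is at most that of the base plus the largest dimension of a fiber, and it does not increase under projection~\cite{BCR}. Hence
\[
  \dim\mathcal A\leq pdN+nk+mk-\textstyle\sum_tc_t<pdN+nk ,
\]
and the projection of $\mathcal A$ to the variables $(Y,X)$ is null. For almost all $Y$, the matrices $X$ that admit some $U$ with $(Y,X,U)\in\mathcal A$ thus form a null set. This property is invariant under row operations on the $Y_i$ and does not refer to a strategy. Together with Step~1 and Lemma~\ref{lem:coord}, it proves the theorem.
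\end{proof}

\begin{corollary}[Number of tested modes]\label{cor:count}
Let $1\leq k\leq d$. For almost all data, every strategy tests at most
\begin{equation}\label{eq:Hbar}
  \bar H_k:=\sum_{t=0}^{k-1}\frac{m}{\min\{d-t,\,(d-k+1)(n-k+1)\}}
\end{equation}
modes within $k$ steps along almost every state sequence. If $n\geq d(d+1)/2$, it tests at most $H_k$ modes.
\end{corollary}

\begin{proof}
Write $\omega_t:=(g_t-m)_+$, $s_t:=(m-g_t)_+$ and $\nu:=n-k+1$. By~\eqref{eq:load}, $\nu\sum_t\omega_t\leq\sum_ts_t$. Therefore
\[
  \sum_tq_t=\sum_t\frac{m-s_t+\omega_t}{d-t}
  \leq\sum_t\Big(\frac{m-s_t}{d-t}+\frac{s_t}{(d-k+1)\nu}\Big).
\]
Since $0\leq s_t\leq m$, this is at most $\bar H_k$.

Now let $n\geq d(d+1)/2$, so that $\nu\geq\binom d2+1\geq d$. With $f_t:=\lfloor m/(d-t)\rfloor$, we have
\[
  \omega_t\geq(q_t-f_t)_+,\qquad s_t\leq d\,(f_t-q_t)_++(d-t-1).
\]
The integers $\alpha:=\sum_t(q_t-f_t)_+$ and $\beta:=\sum_t(f_t-q_t)_+$ thus satisfy
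\[
  \nu\alpha\leq d\beta+\tbinom d2<\nu(\beta+1).
\]
Hence $\alpha\leq\beta$, which means that $\sum_tq_t\leq\sum_tf_t=H_k$.
\end{proof}

We can now answer Problem~\ref{problem}.

\begin{theorem}[Harmonic law]\label{thm:main}
Under Assumption~\ref{ass:main}, let $n\geq d(d+1)/2$. For almost all data and all $1\leq k\leq d$, in the sense of Definition~\ref{def:tasks}:
\begin{enumerate}
\item the mode can be detected without being identified if and only if
\[
  p\leq\Big\lfloor\frac m1\Big\rfloor+\Big\lfloor\frac m2\Big\rfloor+\dots+\Big\lfloor\frac md\Big\rfloor ;
\]
\item it can be decided in $k$ steps if and only if $p\leq H_k+1$;
\item it can be detected in $k$ steps if $p\leq H_k$, and cannot if $p\geq H_k+2$;
\item it can be detected in $d+1$ steps for every $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:greedy} and Corollary~\ref{cor:blind} give the positive statements. The negative ones follow from Corollary~\ref{cor:count} and Lemma~\ref{lem:nec}, since a strategy that detects the mode also decides it.
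\end{proof}

Let $k^*$ be the least $k\geq1$ with $H_k\geq p-1$, where $H_{d+1}:=\infty$. By Theorem~\ref{thm:main}, the shortest experiment that decides the mode has length $k^*$. The shortest one that detects it has the same length unless $p=H_{k^*}+1$, in which case its length is $k^*$ or $k^*+1$.

Without the condition on $n$, the two designs together remain within a factor of two of the converse.

\begin{theorem}[Bounds for all $n\geq d$]\label{thm:all}
Under Assumption~\ref{ass:main}, for almost all data, deciding the mode in $k\leq d$ steps requires $p\leq\bar H_k+1$, and detecting it without identifying it requires $p\leq\bar H_d$. If $n\geq2d-1$, then
\[
  \bar H_k=\sum_{t=0}^{k-1}\frac m{d-t}<H_k+k .
\]
Moreover, let $p^*$ be the largest $p$ for which detection without identification is possible on a set of data of positive measure, with $p^*:=1$ if there is none. With $H^{\mathrm s}:=\lfloor mn/(n-d+1)\rfloor$,
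\[
  \max\{H_d,H^{\mathrm s}\}\leq p^*<H_d+H^{\mathrm s}.
\]
If $n=d$, then $p^*=md$.
\end{theorem}

\begin{proof}
The necessary conditions follow from Corollary~\ref{cor:count} and Lemma~\ref{lem:nec}. If $n\geq2d-1$, then $n-k+1\geq d$, so the minimum in~\eqref{eq:Hbar} is $d-t$. Theorems~\ref{thm:greedy} and~\ref{thm:static} give the lower bound on $p^*$.

For the upper bound, let $\nu:=n-d+1$, so that $p^*\leq\bar H_d=\sum_{r=1}^dm/\min\{r,\nu\}$. If $\nu\geq d$, then $\bar H_d<H_d+d$ and $d\leq m\leq H^{\mathrm s}$. If $\nu<d$, the terms with $r\leq\nu$ add up to at most $H_d+\nu-1$. The others add up to $m(d-\nu)/\nu<H^{\mathrm s}+1-m$, and $\nu\leq m$ gives the claim. Finally, $\bar H_d=md=H^{\mathrm s}$ if $n=d$.
\end{proof}

The converse also applies to strategies that must succeed for every consistent system. Since $\lfloor(m-3d)/r\rfloor\geq(m-4d)/r$ for $r\leq d$, the number of modes allowed in Theorem~\ref{thm:worst} is at least $(1-4d/m)\bar H_k$. For $m\leq n$, the harmonic law is thus asymptotically sharp in the worst-case sense as well, as $m/d\to\infty$.

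\section{Examples}\label{sec:examples}

The simulation in~\cite{source} has $n=5$, $m=3$, $T=7$ and $p=5$, so $d=1$ and $H_1=3$. For generic data of this size, Theorem~\ref{thm:main} shows that two steps are necessary and sufficient, and that identification cannot be avoided. With one further sample spent on noticing the switch, this agrees with the lag of three reported there. With three modes, a single step would detect the mode without identifying it.

For $n=10$, $m=6$ and $T=12$, we have $d=4$ and $(H_1,H_2,H_3,H_4)=(1,3,6,12)$. The bound of~\cite{source,journal} is $16$ steps, and the algorithm of~\cite{source} generically takes five. With three modes, the optimal detection time is two steps. Twelve modes can be detected without identification, and thirteen cannot.

Finally, the open set in Theorem~\ref{thm:static} cannot in general be replaced by a set of full measure. This parallels the failure of generic pole placement over the reals~\cite{EG}. Take $n=m=d=2$ and $p=4$, and identify $\R^2$ with $\mathbb C$. Let $G_1,\dots,G_4$ be the multiplications by $0$, $1$, $2$ and $\sqrt{-1}$. A real plane with basis $(x_0,u_0),(x_1,u_1)$ meets the subspace $\{u=\kappa x\}$ nontrivially if and only if
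\[
  \operatorname{Im}\big[\overline{(u_0-\kappa x_0)}\,(u_1-\kappa x_1)\big]=0 .
\]
This equation has the form $\alpha|\kappa|^2+\operatorname{Re}(\beta\kappa)+\gamma=0$ with $\alpha,\gamma$ real. It is not trivial, because the ratios $u/x$ in the plane depend smoothly on one real parameter. Its solutions therefore lie on a circle or a line, and the four chosen points do not. So no plane meets all four subspaces $\ker Y_i$ nontrivially. By compactness of the Grassmannian, the same holds for all nearby $G$. At most three modes are then tested when $x(0),x(1)$ are independent, and Lemma~\ref{lem:nec} rules out detection without identification on an open set of data. By Theorem~\ref{thm:static}, it is possible for almost all data in another open set.

\section{Conclusions}\label{sec:conclusions}

For generic noiseless data that are $d\leq m$ samples short of identification, and $n\geq d(d+1)/2$, the active mode can almost surely be detected without being identified exactly when $p\leq\sum_{r=1}^d\lfloor m/r\rfloor$. A greedy design attains this threshold, since preparing later tests costs more input channels than it saves. We have not determined the exact threshold for all $d<n<d(d+1)/2$, nor whether the extra step in the case $p=H_k+1$ is needed. Our designs minimize the duration of the experiment and may use large inputs. Their effect on closed-loop transients, and the corresponding limits under input constraints or noise, remain to be studied.

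\end{document}
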